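# Pairwise post-imputation inference for proteomic data with arbitrary missingness patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputing a peptide from the rest of the proteome can sharpen the estimate of its association with a phenotype. Moon, Du, Lei and Roeder proved that an augmented doubly robust estimator achieves this gain under three conditions: peptides go missing independently given the covariates, both nuisance estimates are consistent, and the product of their errors is $o_P(n^{-1/2})$. We construct an estimator whose validity needs none of the three. It centers each imputation by comparing pairs of samples on the peptides observed in both. For categorical covariates it is exactly unbiased and asymptotically normal conditionally on the missingness pattern, even if the imputer is wrong, no sample is complete and no two samples share a pattern. With consistent nuisance estimates it attains the oracle variance of Moon et al., and weighting can lower that variance further. Suppose each component of a bounded imputer can be evaluated on a fraction $\pi$ of the samples. Then unbiased estimation at the oracle variance is possible when $n\pi\to\infty$, and conditionally valid testing at the oracle variance is possible when $\sqrt n\,\pi\to\infty$. We prove that both thresholds are sharp. Continuous covariates are covered under a smoothness condition.

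**Keywords:** proteomic data, post-imputation inference, nonmonotone missingness, conditional inference.

## 1. Introduction

A mass spectrometry experiment quantifies thousands of peptides, and each sample lacks a different subset of them. To regress one peptide on a few covariates, an analyst can drop the samples in which it is missing (the Complete method) or treat imputed values as data (the Plugin method). The first ignores the information in correlated peptides. The second turns imputation error into bias.

Moon, Du, Lei and Roeder (2025), henceforth MDLR, addressed this problem by regressing doubly robust pseudo-outcomes on the covariates. Their imputation model uses the other peptides, while their propensity model uses only the covariates. Their main theorem gives asymptotic normality with the oracle covariance $\Sigma_{UW}$, provided that both models are consistent and their errors satisfy a product rate condition.

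The theorem also assumes that, given the covariates, the missingness of one peptide is unrelated to that of the others. This is restrictive. A poorly measured cell loses many peptides at once, and samples processed in one batch tend to lose the same peptides (Brenes et al., 2019). Under such dependence the imputation error causes first-order bias, as we illustrate in Section 2.1. Adding the other missingness indicators to the propensity model would make both nuisance problems high-dimensional, and the product rate would then be hard to justify.

In this paper, we condition on the entire missingness pattern. We split the imputation of each sample into pieces, each of which can also be evaluated on another sample, called a donor. Subtracting the donors' values removes the imputation bias. The results are as follows.

1. **Validity.** With categorical covariates, the estimator is unbiased and its Wald statistic is asymptotically normal. This requires no model for the pattern, no consistent nuisance estimate and no bound on the number of peptides (Theorems 2.2 and 2.3).
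2. **Efficiency.** The same estimator attains $\Sigma_{UW}$, or a smaller covariance after weighting, for consistent imputers that include forests and neural networks. The imputer may converge arbitrarily slowly (Theorems 2.4 and 3.1–3.3).
3. **Optimality.** Comparisons within pairs suffice for minimum variance unbiased estimation at every sample size (Theorem 2.5). The numbers of donors that we require cannot be reduced (Theorem 4.1).

**Other related works.** Augmentation by terms of mean zero goes back to Robins, Rotnitzky and Zhao (1994), and it underlies the methods of Chen and Chen (2000) and Angelopoulos et al. (2023). The closest work concerns nonmonotone missingness. Zhao and Candès (2025) debias a black-box imputer by applying each pattern to the complete samples. Berrett (2024) obtains efficient estimators through generalized ANOVA decompositions. Xu, Testa, Lei and Roeder (2025) evaluate an imputation function on every pattern that contains its inputs, and our construction (5) uses this idea.

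These three papers treat more general estimands than ours, but their theory uses complete samples and a fixed collection of patterns. Our results concern the proteomic regime, in which all $n$ patterns may be distinct and incomplete, and in which the patterns may be dependent across samples.

A separate literature weakens the product rate for a single missing outcome (Benkeser et al., 2017; Hirshberg and Wager, 2021; Bonvini et al., 2024). Our treatment of continuous covariates makes the exchange of propensity rates for smoothness that is familiar from that work. We need smoothness only in the low-dimensional covariates.

Section 2 defines the estimator and states its properties. Section 3 builds it from standard imputers. Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Method

### 2.1. Background

For sample $i=1,\dots,n$, let $W_i\in\mathbb R^q$ be the covariates and let $Y_i$ be the abundance of the target peptide, with
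$$Y_i=W_i^T\beta+\epsilon_i .$$
The indicator $C_i$ equals one if $Y_i$ is observed. The other $p$ abundances form a vector $Z_i$, and $S_i\subseteq\{1,\dots,p\}$ indexes its observed entries. The auxiliary data are $U_i=(S_i,Z_{i,S_i})$.

Write $\nu_i=E[Y_i\mid W_i,U_i]$ and $\delta_i=P(C_i=1\mid W_i)$. The estimator $\hat\beta_{UW}$ of MDLR solves
$$\sum_i W_i\Big\{\frac{C_i}{\hat\delta_i}(Y_i-W_i^T\beta)+\Big(1-\frac{C_i}{\hat\delta_i}\Big)(\hat\nu_i-W_i^T\beta)\Big\}=0. \tag{1}$$
Apart from regularity conditions, their Theorem 2.3 assumes the following.

- **(M1)** The samples are i.i.d., $C_i\perp(Y_i,U_i)\mid W_i$, and $\delta_i$ is bounded away from zero.
- **(M2)** Both $\hat\delta$ and $\hat\nu$ are consistent, and $\|(1-\delta_i/\hat\delta_i)(\hat\nu_i-\nu_i)\|_2=o_P(n^{-1/2})$.

It concludes that $\sqrt n(\hat\beta_{UW}-\beta)\xrightarrow{D}\mathcal N(0,\Sigma_{UW})$, where
$$\Sigma_{UW}=E[WW^T]^{-1}E\big[\{\epsilon^2+(\delta^{-1}-1)(Y-\nu)^2\}WW^T\big]E[WW^T]^{-1}.$$

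This conclusion fails when peptides go missing together. Take $W=1$ and one auxiliary peptide that is independent of $Y$ and is observed exactly when $Y$ is. Let the missingness be completely at random, with $\hat\delta=\delta$ and $\hat\nu=\nu+t_n1\{S\ne\emptyset\}$. Then (M2) holds for every $t_n\to0$, but $\hat\beta_{UW}$ has bias $-(1-\delta)t_n$.

### 2.2. A pairwise augmented estimator $\hat\beta_{PW}$

*Notation.* We call $\mathcal D=\{(W_i,C_i,S_i)\}_{i\le n}$ the *design*. The dimension $q$ and a constant $c\in(0,1)$ are fixed. Everything else, including $p$, may change with $n$. As in the theory of MDLR, the imputer is trained on independent data, on which we condition. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

**Assumption 2.1.**

- (a) *Missingness.* There are laws $P_w$ for $(Y,Z)$ such that, given $\mathcal D$, the observed entries are distributed as the corresponding entries of independent draws $(Y_i,Z_i)\sim P_{W_i}$.
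- (b) *Noise.* Under $P_w$, the variable $\epsilon=Y-w^T\beta$ has mean zero and variance at least $c$. The variables $\epsilon^2$ are uniformly integrable over $w$ and $n$.
- (c) *Covariates.* $|W_i|\le1/c$ and $n^{-1}\sum_iC_iW_iW_i^T\succeq cI$. For random designs, this need only hold with probability tending to one.

Part (a) holds whenever the samples' abundances are independent and, given the covariates, are independent of the missingness pattern. The distribution of the pattern is unrestricted.

Part (a) also follows from imposing (M1) on every peptide. In that case, switching one indicator from zero to one leaves the conditional law of the other observed values unchanged, so we can take $P_w$ to be the law of a complete sample with $W=w$. If (M1) is imposed only on the target, part (a) holds with $U$ regarded as a single coordinate that is never missing.

For each ordered pair $i\ne k$, choose a bounded function $f_{ik}(z)$ that depends on $z$ only through $z_{S_i\cap S_k}$. The choice may depend on $\mathcal D$. We call $k$ a *donor* for $i$ if $f_{ik}\not\equiv0$. Define
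$$\bar\nu_i=\sum_kf_{ik}(Z_i),\qquad D_{ik}=f_{ik}(Z_i)-f_{ik}(Z_k).$$
Both are computable from the observed data. Section 3 chooses the $f_{ik}$ so that $\bar\nu_i$ reproduces a given imputation $\hat\nu_i$.

We replace the term $\hat\nu_i-W_i^T\beta$ in (1) by $\sum_kD_{ik}$. Let $\hat\delta_i\in[c,1]$ and the weights $\kappa_i\in[c,1/c]$ be arbitrary functions of $\mathcal D$, and put
$$a_i=\kappa_iW_i\frac{C_i}{\hat\delta_i},\qquad b_i=\kappa_iW_i\Big(1-\frac{C_i}{\hat\delta_i}\Big),\qquad H=\frac1n\sum_ia_iW_i^T.$$
The proposed estimator is
$$\hat\beta_{PW}=\tilde\beta+H^{-1}\frac1n\sum_{i\ne k}b_iD_{ik},\qquad\text{where }\ \tilde\beta=H^{-1}\frac1n\sum_ia_iY_i. \tag{2}$$
Each sample contributes both as a recipient and as a donor. We therefore estimate the covariance by
$$\hat\Sigma=H^{-1}\Big(\frac1n\sum_i\hat\psi_i\hat\psi_i^T\Big)H^{-1},\qquad
\hat\psi_i=a_i(Y_i-W_i^T\tilde\beta)+\sum_k(b_iD_{ik}+b_kD_{ki}). \tag{3}$$

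We say that donors are *matched exactly* if $f_{ik}\equiv0$ whenever $W_i\ne W_k$.

**Theorem 2.2 (Exact unbiasedness).** *Under Assumption 2.1, if donors are matched exactly, then $E[\hat\beta_{PW}\mid\mathcal D]=\beta$.*

For the limit theory, let $N$ be the largest number of samples with which any one sample is paired, in either role. Put $\Delta_{ik}=E[D_{ik}\mid\mathcal D]$ and
$$\phi=\max_{i,k}\|f_{ik}\|_\infty,\qquad v=\max_i\sum_kE[f_{ik}(Z_i)^2+f_{ik}(Z_k)^2\mid\mathcal D],$$
$$r=\max_i\Big|\sum_k\Delta_{ik}\Big|,\qquad \rho=\max_i\sum_k|\Delta_{ki}|.$$
The quantities $\phi$ and $v\le2N\phi^2$ are small when each imputation is spread over many donors. The quantities $r$ and $\rho$ measure covariate mismatch and vanish under exact matching. None of them involves the accuracy of a nuisance estimate.

**Theorem 2.3 (Asymptotic normality for every design).** *Consider any sequence of designs and laws satisfying Assumption 2.1. Suppose that one of the following holds:*

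- *(i) donors are matched exactly and $\phi=o(n^{-1/2})$;*
- *(ii) $E_{P_w}\mathrm{Var}_{P_w}(Y\mid Z)\ge c$ for all $w$, $N\phi=o(\sqrt n)$, and $v+\rho+\sqrt n\,r\to0$.*

*Then, conditionally on the design,*
$$\hat\Sigma^{-1/2}\sqrt n(\hat\beta_{PW}-\beta)\xrightarrow{D}\mathcal N(0,I).$$

Because the sequence is arbitrary, Wald tests are valid uniformly over patterns, laws and imputers that obey these bounds.

Next we compare variances. Suppose the samples are i.i.d., and let $X_i=(W_i,S_i)$. From now on $\delta_i=P(C_i=1\mid X_i)$, and $\nu_i$ is the conditional mean of $Y_i$ given $Z_{i,S_i}$ under $P_{W_i}$. Under (M1) these agree with the earlier definitions. Define
$$\eta_\delta^2=\frac1n\sum_i(\hat\delta_i-\delta_i)^2,\qquad \eta_\nu^2=\frac1n\sum_iE[(\bar\nu_i-\nu_i)^2\mid\mathcal D],$$
and set $\sigma^2(X)=E[\epsilon^2+(\delta^{-1}-1)(Y-\nu)^2\mid X]$.

**Theorem 2.4 (Oracle variance).** *Let the samples be i.i.d. and satisfy Assumption 2.1, with $\delta_i\ge c$. Let $\kappa_i=\kappa(X_i)$, and let the $f_{ik}$ depend on the design only through $X_1,\dots,X_n$. Suppose that*
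$$\eta_\delta+\eta_\nu+r(1+\sqrt n\,\eta_\delta)+v(1+N\eta_\delta^2)=o_P(1). \tag{4}$$
*Then $\Sigma_\kappa^{-1/2}\sqrt n(\hat\beta_{PW}-\beta)\xrightarrow{D}\mathcal N(0,I)$, where*
$$\Sigma_\kappa=E[\kappa WW^T]^{-1}E[\kappa^2\sigma^2WW^T]E[\kappa WW^T]^{-1}.$$
*Both $\hat\Sigma$ and $n\mathrm{Var}(\hat\beta_{PW}\mid\mathcal D)$ equal $\Sigma_\kappa+o_P(1)$. Under (M1), the choice $\kappa=1$ gives $\Sigma_\kappa=\Sigma_{UW}$, and $\kappa=\sigma^{-2}$ gives $\Sigma_\kappa\preceq\Sigma_{UW}$.*

In (4), the matching error $r$ takes the place that the imputation error has in (M2). Under exact matching, the product term is therefore zero.

The weighting is ordinary generalized least squares, applied to the pattern as well as the covariates. For example, let $W=1$ and let one auxiliary peptide equal $Y$ and be observed half of the time, independently of $C$. Then $\Sigma_{UW}/\Sigma_{\sigma^{-2}}=(1+\delta)^2/(4\delta)$.

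One might hope to do better by comparing three or more samples at a time. The next theorem rules this out. In it, all peptides are real-valued and $O_i$ denotes the observed abundances of sample $i$, including the target if $C_i=1$.

**Theorem 2.5 (Pairs suffice).** *Fix a design. Let $\mathcal P$ be the set of all families $(P_w)$ under which $Y$ has finite variance and mean $w^T\beta$ for some $\beta$. Let $T$ be an estimator that is unbiased for $\beta$ on $\mathcal P$ and has finite variance at some $P\in\mathcal P$. Then there is an estimator*
$$T'=\sum_i\alpha_iC_iY_i+\sum_{i\ne k:\,W_i=W_k}\{F_{ik}(O_i)-F_{ik}(O_k)\},\qquad\sum_i\alpha_iC_iW_i^T=I,$$
*with $\mathrm{Var}_P(T')\preceq\mathrm{Var}_P(T)$. Here $\alpha_i\in\mathbb R^q$, and each $\mathbb R^q$-valued function $F_{ik}$ uses only peptides observed in both samples. The estimator $T'$ is unbiased at every family in $\mathcal P$ under which it is integrable.*

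## 3. Multiple testing procedure for peptides

### 3.1. The input data and the algorithm

The inputs are the covariates, the observed abundances and a trained imputer $\hat\nu(w,S,z)$ that reads only $z_S$. Until Section 3.3 the covariates are *categorical*. This means that each value of $W$ has probability at least $c$ or, in a fixed design, is shared by at least $cn/2$ samples. The donors for $i$ are taken from $\mathcal K_i=\{k\ne i:W_k=W_i\}$, whose size is $m_i$.

**Algorithm 1.** For each target peptide:

1. Convert the imputer into functions $f_{ik}$, as described below.
2. Set $\hat\delta_i$ to the observed fraction of the target among samples with covariate $W_i$, truncated below at $c$.
3. Compute (2) and (3), and return the Wald p-value for the coefficient of interest.

The resulting p-values can be passed to a multiple testing procedure, as in MDLR.

The simplest conversion is
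$$f_{ik}(z)=\hat\nu(W_i,S_i\cap S_k,z)/m_i,\qquad k\in\mathcal K_i.$$
Theorems 2.2 and 2.3 then hold for **every** imputer with $\|\hat\nu\|_\infty=o(\sqrt n)$. This conversion hides some observed peptides from the imputer, so it can lose efficiency. The next two conversions avoid that loss.

### 3.2. Forests and neural networks

For $B\ge1$, call an imputer *$(B,\pi)$-decomposable* if
$$\hat\nu(w,S,z)=\sum_{A\subseteq S}g_A(w,S,z_A),\qquad \sum_{A\subseteq S}|g_A(w,S,z_A)|\le B,$$
and every set $A$ that appears satisfies $P(A\subseteq S\mid W)\ge\pi$.

Suppose, for instance, that peptides are observed independently given $W$, each with probability at least $\delta_0$. A forest with leaf values bounded by $B$, in which each path reads at most $L$ abundances, is then $(B,\delta_0^L)$-decomposable: take one term per leaf. Splits on $W$ and on the pattern do not count toward $L$. If $p$ is fixed, every bounded imputer is decomposable with constant $\pi$.

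Let $m_{iA}=\#\{k\in\mathcal K_i:A\subseteq S_k\}$ and $m_0=cn\pi/4$. We share each term among the donors that can evaluate it:
$$f_{ik}(z)=\sum_{A\subseteq S_i\cap S_k:\ m_{iA}\ge m_0}\frac{g_A(W_i,S_i,z_A)}{m_{iA}},\qquad k\in\mathcal K_i. \tag{5}$$

To state the efficiency results, we say that the *reference conditions* hold if Assumption 2.1 and (M1) hold with $\delta_i\ge c$, the weights are $\kappa_i=\kappa(X_i)$, and $\|\hat\nu-\nu\|_2\to0$. No rate of convergence is assumed.

**Theorem 3.1.** *Use Algorithm 1 with (5). The estimator is unbiased for every design and law satisfying Assumption 2.1. Moreover:*

- *(a) If $n\pi/B^2\to\infty$, the imputer is $(B,\pi)$-decomposable and the reference conditions hold, then the conclusions of Theorem 2.4 hold.*
- *(b) If $\sqrt n\,\pi/B\to\infty$, then the conclusion of Theorem 2.3 holds for every sequence of designs and laws satisfying Assumption 2.1. This part uses only the bound $\sum_A|g_A|\le B$.*

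*Part (a) remains true without the conditional independence in (M1), for any propensity estimate with $\eta_\delta=o_P(\sqrt\pi/B)$.*

Thus a bounded forest loses no efficiency when $n\delta_0^L\to\infty$. If $\delta_0>1/2$, this includes all forests of depth at most $\log_2n$.

A neural network may read every observed peptide at once, so it needs a different argument. Transform the auxiliary abundances to $[-1,1]$, and write $\iota=\sqrt{-1}$. Call the imputer *$(B,R)$-band-limited* if
$$\hat\nu(w,S,z)=\int e^{\iota\omega^Tz_S}\,\mu_{w,S}(d\omega),$$
where the complex measure $\mu_{w,S}$ has total variation at most $B\ge1$ and is supported on $|\omega|\le R$.

Fix $\delta_0>0$. Let $\hat\pi_{i\ell}$ be the fraction of $\mathcal K_i$ in which peptide $\ell$ is observed, and let $\xi_{ik\ell}=1\{\ell\in S_k\}/\max(\hat\pi_{i\ell},\delta_0/2)$. For $k\in\mathcal K_i$, define
$$f_{ik}(z)=\frac1{m_i}\,\mathrm{Re}\int\prod_{\ell\in S_i}\big\{1+\xi_{ik\ell}(e^{\iota\omega_\ell z_\ell}-1)\big\}\,\mu_{W_i,S_i}(d\omega). \tag{6}$$
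Factors with $\ell\notin S_k$ equal one, so $f_{ik}$ reads only $z_{S_i\cap S_k}$.

**Theorem 3.2.** *Use Algorithm 1 with (6), and suppose that $Be^{2R^2/\delta_0^2}=o(\sqrt n)$.*

- *(a) The conclusions of Theorems 2.2 and 2.3 hold for every sequence of designs and laws satisfying Assumption 2.1.*
- *(b) Suppose that the reference conditions hold, that $\log p=o(n)$, and that the auxiliary peptides are observed independently given $W$ with probabilities at least $\delta_0$. Then the conclusions of Theorem 2.4 hold.*
- *(c) Let $\hat\nu=F(\Gamma z_S+\theta)$, where $F$, $\Gamma$ and $\theta$ may depend on $(w,S)$ and $\Gamma$ has a fixed number of rows. Suppose that $\|F\|_\infty$, the Lipschitz constant of $F$, $\|\Gamma\|_{\mathrm{op}}$ and $E|\Gamma Z_S+\theta|^2$ are uniformly bounded. Then $\hat\nu$ is within $o(1)$ in $L_2$ of an explicit band-limited imputer with $Be^{2R^2/\delta_0^2}=n^{o(1)}$.*

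Part (c) covers bounded Lipschitz networks whose first hidden layer has fixed width, however large $p$ is. The autoencoder used by MDLR has a first hidden layer of 64 units.

### 3.3. Continuous covariates

Now let the $W_i$ be i.i.d., each consisting of a categorical part and a continuous part in $[0,1]^d$. Assume that, within each category, the continuous part has a density bounded above and away from zero.

We replace each donor by a *panel* of nearby samples and interpolate across the panel. Assume that, for each bounded function $f$ evaluated on a panel, the map $w\mapsto E_{P_w}f(Z)$ has Hölder norm of order $s$ at most $\Lambda_n\|f\|_\infty$ in the continuous part, where $\Lambda_n=n^{o(1)}$. Put $\gamma=\binom{d+\lceil s\rceil-1}{d}$.

**Theorem 3.3.** *In this setting, suppose that Assumption 2.1 holds, $s>d/2$, and $E_{P_w}\mathrm{Var}_{P_w}(Y\mid Z)\ge c$. Let $B=O(1)$ and $\pi=n^{-o(1)}$. The panel version of (5), defined in Appendix A.7, has the following properties.*

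- *(a) On an event that depends only on the covariates and has probability tending to one, the conclusion of Theorem 2.3 holds for every missingness pattern satisfying Assumption 2.1(c).*
- *(b) Suppose the samples are i.i.d., $\delta_i\ge c$ and $\kappa_i=\kappa(X_i)$. If the imputer is $(B,\pi)$-decomposable, $\|\hat\nu-\nu\|_2\to0$ and $\eta_\delta=o_P(\pi^\gamma)$, then the conclusions of Theorem 2.4 hold.*

When $\pi$ is bounded away from zero, part (b) asks only that the two nuisance estimates be consistent.

## 4. The required number of donors cannot be reduced

For bounded imputers, Theorem 3.1 needs the number of donors per term, which is of order $n\pi$, to diverge for estimation and to dominate $\sqrt n$ for testing. Below these thresholds, auxiliary data can be useless even when they predict the target almost perfectly.

**Theorem 4.1.** *Let $W=1$ and fix $\delta\in(0,1)$. In both parts, the samples are i.i.d., all abundances lie in $\{-1,1\}$, and (M1) holds with propensity $\delta$.*

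*(a) Suppose that $n\delta^L\to0$. There are laws under which all peptides are observed independently with probability $\delta$, the true $\nu$ is $(1,\delta^L)$-decomposable, and $\Sigma_{UW}\to1$. At these laws, every estimator $T$ that is conditionally unbiased for all abundance laws satisfies*
$$n\mathrm{Var}(T\mid\mathcal D)\ge1/\delta-o_P(1).$$

*(b) Suppose that $\sqrt n\,\pi\to0$, and fix $u>0$ and $\alpha\in(0,1)$. There are laws with $\beta=u/\sqrt n$ under which $\nu=Y$ is $(1,\pi)$-decomposable and $\Sigma_{UW}\to1$. Consider any test of $\beta=0$ whose conditional level is at most $\alpha+o(1)$, uniformly over abundance laws and over designs with $\sum_iC_i\ge\delta n/2$. Its power at these laws is at most*
$$\Phi\big(u\sqrt\delta-\Phi^{-1}(1-\alpha)\big)+o(1).$$

The two bounds are the variance and the one-sided power of the Complete method. Together, Theorems 3.1(a) and 4.1(a) locate the critical depth of a forest at $L=\log n/\log(1/\delta)$.

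## 5. Discussion

Pairwise centering makes the validity of post-imputation inference independent of the accuracy of the imputer and of any model for the missingness pattern. Accuracy matters only for the variance, and a poor imputer can make the variance larger than that of the Complete method.

The results have several limitations. Assumption 2.1 excludes missingness driven by the abundances themselves, as well as batch effects on abundance that $W$ does not capture. For continuous covariates we use smoothness, so the theorem of MDLR remains the relevant one when (M1) and (M2) hold but smoothness fails. Our guarantees concern individual p-values. We do not prove control of the false discovery rate, and we report no numerical study.

The example in Theorem 4.1(b) uses dependent auxiliary indicators. For independent indicators with a fixed rate $\delta$, we do not know whether conditionally valid tests can use forests deeper than Theorem 3.1(b) allows.

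## Appendix A. Proof

By Assumption 2.1(a), we may take the full vectors $(Y_i,Z_i)\sim P_{W_i}$ to be independent given $\mathcal D$. The letter $K$ denotes constants that do not depend on $n$ or $p$. Note that $|a_i|,|b_i|\le K$, $E[\epsilon_i^2\mid\mathcal D]\le K$ and $H\succeq c^2I$.

### A.1. Proof of Theorem 2.2

For $j\in\{i,k\}$, write $f_{ik}^{\,j}=f_{ik}(Z_j)-E[f_{ik}(Z_j)\mid\mathcal D]$. Then $D_{ik}=f_{ik}^{\,i}-f_{ik}^{\,k}+\Delta_{ik}$. Put $r_i=\sum_k\Delta_{ik}$ and
$$\psi_i=a_i\epsilon_i+b_i\sum_kf_{ik}^{\,i}-\sum_kb_kf_{ki}^{\,i}.$$
Collecting the terms of (2) by sample gives
$$H(\hat\beta_{PW}-\beta)=\frac1n\sum_i\psi_i+\frac1n\sum_ib_ir_i. \tag{7}$$
Given $\mathcal D$, the $\psi_i$ are independent and centered. If $W_i=W_k$, then $Z_i$ and $Z_k$ have the same law, so $\Delta_{ik}=0$. Under exact matching every $r_i$ vanishes, which proves the theorem. ∎

We also record a bound for later use. From (3),
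$$\hat\psi_i-\psi_i=-a_iW_i^T(\tilde\beta-\beta)+b_ir_i-b_i\sum_kf_{ik}^{\,k}+\sum_kb_kf_{ki}^{\,k}+\sum_kb_k\Delta_{ki}.$$
We have $E[|\tilde\beta-\beta|^2\mid\mathcal D]\le K/n$. The third and fourth terms are sums over $k$ of conditionally independent centered variables. Hence
$$\frac1n\sum_iE[|\hat\psi_i-\psi_i|^2\mid\mathcal D]\le K\Big(\frac1n+r^2+v+\frac1n\sum_i\Big|\sum_kb_k\Delta_{ki}\Big|^2\Big). \tag{8}$$

### A.2. Proof of Theorem 2.3

All statements are conditional on $\mathcal D$. In case (i) we have $N\le n$, $v\le2n\phi^2$ and $r=\rho=0$, so the rate conditions of (ii) hold in both cases. Let $V=n^{-1}\sum_i\mathrm{Var}(\psi_i)$.

**Part 1: nondegeneracy.** In case (ii), conditioning on $Z_i$ gives $\mathrm{Var}(\psi_i)\succeq c\,a_ia_i^T$. Thus $V\succeq c^4I$.

In case (i), fix a unit vector $u$ and let $G=\sum_iu^TW_i\epsilon_i$. Exact matching gives $\mathrm{Cov}(D_{ik},G)=0$. Therefore
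$$\mathrm{Cov}\Big(\sum_iu^T\psi_i,\,G\Big)=\sum_i(u^Ta_i)(u^TW_i)\mathrm{Var}(\epsilon_i)\ge c^3n.$$
Since $\mathrm{Var}(G)\le Kn$, the Cauchy–Schwarz inequality yields $u^TVu\ge c^6/K$.

**Part 2: limiting distribution.** For a unit vector $u$, let $x_i=u^TV^{-1/2}\psi_i/\sqrt n$. Then $\sum_iEx_i^2=1$ and $|x_i|\le K(|\epsilon_i|+N\phi)/\sqrt n$.

Fix $\tau>0$. For large $n$ we have $KN\phi/\sqrt n<\tau/2$, so $|x_i|>\tau$ implies $|x_i|\le2K|\epsilon_i|/\sqrt n$. Uniform integrability then gives
$$\sum_iE[x_i^21\{|x_i|>\tau\}]\le4K^2\max_iE\big[\epsilon_i^21\{|\epsilon_i|>\tau\sqrt n/(2K)\}\big]\to0.$$
By Lindeberg's theorem, $V^{-1/2}n^{-1/2}\sum_i\psi_i\xrightarrow{D}\mathcal N(0,I)$. The last term of (7) is $O(r)=o(n^{-1/2})$. With $\Sigma=H^{-1}VH^{-1}$, it follows that $\Sigma^{-1/2}\sqrt n(\hat\beta_{PW}-\beta)\xrightarrow{D}\mathcal N(0,I)$.

**Part 3: variance consistency.** The sum $\sum_ix_i^21\{|x_i|\le\tau\}$ has mean $1-o(1)$ and variance at most $\tau^2$. The remaining part of $\sum_ix_i^2$ has mean $o(1)$. As $\tau$ is arbitrary, $\sum_ix_i^2\to1$ in probability. By polarization,
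$$V^{-1/2}\Big(\frac1n\sum_i\psi_i\psi_i^T\Big)V^{-1/2}\xrightarrow{P}I.$$
The right side of (8) is at most $K(n^{-1}+r^2+v+\rho^2)\to0$. By Part 1 and Cauchy–Schwarz, the same limit therefore holds with $\hat\psi_i$ in place of $\psi_i$.

Consequently, the singular values of $\hat\Sigma^{-1/2}\Sigma^{1/2}$ tend to one. Its eigenvalues are positive, because it is a product of two positive definite matrices. The only orthogonal matrix with nonnegative eigenvalues is $I$, so $\hat\Sigma^{-1/2}\Sigma^{1/2}\xrightarrow{P}I$. Slutsky's theorem completes the proof. ∎

### A.3. Proof of Theorem 2.4

Let $a_i^0,b_i^0$ be $a_i,b_i$ computed with the true $\delta_i$. Define
$$\psi_i^0=a_i^0\epsilon_i+b_i^0(\nu_i-W_i^T\beta)=\kappa_iW_i\{\epsilon_i+(C_i/\delta_i-1)(Y_i-\nu_i)\}.$$
These vectors are i.i.d., are centered given $\mathcal D$, and have covariance $E[\kappa^2\sigma^2WW^T]$. They are uniformly square integrable, since conditional expectation preserves that property.

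Let $\mathcal X=(X_1,\dots,X_n)$. Given $\mathcal X$, the $b_k^0$ are independent, centered and independent of all abundances. Also, $|a_k-a_k^0|=|b_k-b_k^0|\le K|\hat\delta_k-\delta_k|$.

**Part 1: the donor terms.** Let $t_{ki}$ stand for either $f_{ki}^{\,i}$ or $\Delta_{ki}$. In both cases, $\sum_iE[t_{ki}^2\mid\mathcal D]\le2v$ for each $k$, and these conditional moments are functions of $\mathcal X$. Independence of the $b_k^0$ gives
$$\frac1n\sum_iE\Big[\Big|\sum_kb_k^0t_{ki}\Big|^2\,\Big|\,\mathcal X\Big]\le Kv.$$
For each $i$, at most $N$ of the $t_{ki}$ are nonzero. By Cauchy–Schwarz,
$$\frac1n\sum_iE\Big[\Big|\sum_k(b_k-b_k^0)t_{ki}\Big|^2\,\Big|\,\mathcal D\Big]\le\frac Nn\sum_k|b_k-b_k^0|^2\cdot2v\le KNv\eta_\delta^2.$$
Condition (4) and Markov's inequality now give
$$\frac1n\sum_iE\Big[\Big|\sum_kb_kt_{ki}\Big|^2\,\Big|\,\mathcal D\Big]=o_P(1). \tag{9}$$

**Part 2: limiting distribution.** Since $b_i-b_i^0=-(a_i-a_i^0)$ and $E[\nu_i\mid\mathcal D]=W_i^T\beta$,
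$$\psi_i-\psi_i^0=(a_i-a_i^0)(Y_i-\nu_i)+b_i\{\bar\nu_i-\nu_i-E[\bar\nu_i-\nu_i\mid\mathcal D]\}-\sum_kb_kf_{ki}^{\,i}.$$
By (9),
$$\frac1n\sum_iE[|\psi_i-\psi_i^0|^2\mid\mathcal D]\le K(\eta_\delta^2+\eta_\nu^2)+o_P(1)=o_P(1). \tag{10}$$
The differences are independent and centered given $\mathcal D$. Hence $n^{-1/2}\sum_i(\psi_i-\psi_i^0)=o_P(1)$.

The $r_i$ are functions of $\mathcal X$, so $n^{-1/2}\sum_ib_i^0r_i$ has second moment at most $Kr^2$ given $\mathcal X$. Moreover, $|n^{-1/2}\sum_i(b_i-b_i^0)r_i|\le K\sqrt n\,\eta_\delta r$. Both terms are $o_P(1)$ by (4). Finally, $H=E[\kappa WW^T]+o_P(1)$. Equation (7) becomes
$$\sqrt n(\hat\beta_{PW}-\beta)=E[\kappa WW^T]^{-1}\frac1{\sqrt n}\sum_i\psi_i^0+o_P(1).$$
As $\sigma^2\ge c$, Lindeberg's theorem gives the stated limit.

**Part 3: variance consistency and comparison.** By uniform integrability, the averages of $\psi_i^0\psi_i^{0T}$ and of $E[\psi_i^0\psi_i^{0T}\mid\mathcal D]$ both equal $E[\kappa^2\sigma^2WW^T]+o_P(1)$. The claim about $\mathrm{Var}(\hat\beta_{PW}\mid\mathcal D)$ follows from (10). The claim about $\hat\Sigma$ follows from (8), (9) with $t_{ki}=\Delta_{ki}$, and (10).

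Under (M1), $\Sigma_1=\Sigma_{UW}$ by definition. The matrix Cauchy–Schwarz inequality, applied to $\sigma W$ and $W/\sigma$, gives $E[WW^T/\sigma^2]^{-1}\preceq\Sigma_1$. ∎

### A.4. Proof of Theorem 2.5

Write $x=(y,z)$, and let $\beta$ be the parameter of $P$. Let $t_i(x)+\beta$ be the expectation of $T$ when sample $i$ is fixed at $x$ and the other samples follow $P$. This is finite for every $x$, because $T$ is integrable under a mixture of $P$ with a family that has an atom at $x$. The function $t_i$ reads only the coordinates observed in sample $i$.

Take $T'=\beta+\sum_it_i(O_i)$. This is the orthogonal projection of $T$ onto sums of functions of single samples (Hájek, 1968), so $\mathrm{Var}_P(T')\preceq\mathrm{Var}_P(T)$.

**Part 1: the constraint imposed by unbiasedness.** Put $h_w=\sum_{i:W_i=w}t_i$. Let $Q\in\mathcal P$ be finitely supported, with parameter $\beta_Q$. Under $(1-t)P+tQ$, the mean of $T$ is a polynomial in $t$, and it equals $\beta+t(\beta_Q-\beta)$. Comparing linear coefficients gives
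$$\sum_w\int h_w\,dQ_w=\beta_Q-\beta. \tag{11}$$

Every finitely supported signed measure that annihilates $1$ and $y$ is a multiple of a difference of two finitely supported laws in which $Y$ has mean $w^T\beta$. To see this, add the same suitably placed point mass to its positive and negative parts, and normalize. Varying a single $Q_w$ in (11) therefore shows that every such measure annihilates $h_w$. Hence $h_w(x)=\lambda_w+\alpha_wy$ for some vectors $\lambda_w,\alpha_w$.

Substituting this into (11), with $\beta_Q$ arbitrary, gives
$$\sum_w\alpha_ww^T=I,\qquad \sum_w\lambda_w=-\beta.$$
In particular, $T'$ is unbiased wherever it is integrable.

If $\alpha_w\ne0$, then some sample with covariate $w$ observes $Y$, and we subtract $\alpha_wy$ from its $t_i$. We also subtract $\lambda_w$ from any one $t_i$ with $W_i=w$. This leaves $T'=\sum_i\alpha_iC_iY_i+\sum_iu_i(O_i)$, where the functions $u_i$ sum identically to zero within each covariate value.

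**Part 2: reduction to pairs.** Suppose $u_1+\dots+u_m\equiv0$, and each $u_i$ reads only the coordinates observed in sample $i$. Let $x^{(m)}$ be $x$ with the coordinates missing in sample $m$ set to zero. For $k<m$, put $F_{mk}(x)=-u_k(x^{(m)})$.

Then $F_{mk}$ reads only coordinates observed in both samples, and $u_m(x)=u_m(x^{(m)})=\sum_{k<m}F_{mk}(x)$. Therefore
$$\sum_{i\le m}u_i(O_i)=\sum_{k<m}\{F_{mk}(O_m)-F_{mk}(O_k)\}+\sum_{k<m}(u_k+F_{mk})(O_k).$$
The $m-1$ functions $u_k+F_{mk}$ satisfy the same hypotheses, and induction completes the proof. ∎

### A.5. Proof of Theorem 3.1

Matching is exact, so Theorem 2.2 applies and $r=0$. From (5), $\phi\le B/m_0$ and $\sum_k|f_{ik}(z)|\le B$ for all $z$. Part (b) now follows from Theorem 2.3(i).

For part (a), $f_{ik}(Z_k)$ and $f_{ik}(Z_i)$ have the same conditional law. Hence $v\le2B^2/m_0\to0$. Under (M1), the observed fractions satisfy $\eta_\delta^2=O_P(1/n)$, so $vN\eta_\delta^2=o_P(1)$. The same conclusion holds if $\eta_\delta=o_P(\sqrt\pi/B)$, because $vN\le KB^2/\pi$.

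It remains to show that $\eta_\nu=o_P(1)$. Summing (5) over $k$ gives
$$\hat\nu_i-\bar\nu_i=\sum_Ag_A(W_i,S_i,Z_{i,A})\,1\{m_{iA}<m_0\}.$$
Given sample $i$, the count $m_{iA}$ is binomial with mean at least $(n-1)c\pi\ge2m_0$. Chebyshev's inequality bounds the probability that $m_{iA}<m_0$ by $2/m_0$. Thus
$$E(\hat\nu_i-\bar\nu_i)^2\le B\,E\sum_A|g_A|\,1\{m_{iA}<m_0\}\le2B^2/m_0\to0.$$
Together with $\|\hat\nu-\nu\|_2\to0$, this verifies (4). ∎

### A.6. Proof of Theorem 3.2

Fix $i$, $z$ and $\omega$. Let $u_\ell=e^{\iota\omega_\ell z_\ell}-1$, so that $u_\ell+\bar u_\ell=-|u_\ell|^2$ and $|u_\ell|\le\min(|\omega_\ell|,2)$. Let $\Pi_k=\prod_{\ell\in S_i}(1+\xi_{ik\ell}u_\ell)$ and $B'=Be^{2R^2/\delta_0^2}$.

**(a)** Since $0\le\xi_{ik\ell}\le2/\delta_0$,
$$|\Pi_k|^2=\prod_\ell\{1+\xi_{ik\ell}(\xi_{ik\ell}-1)|u_\ell|^2\}\le e^{4R^2/\delta_0^2}.$$
Hence $\phi\le KB'/n=o(n^{-1/2})$, and Theorems 2.2 and 2.3(i) apply.

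**(b)** We have $r=0$, $v\le2n\phi^2=o_P(1)$ and $N\eta_\delta^2=O_P(1)$. Only $\eta_\nu$ remains to be bounded.

Let $\mathcal E_i$ be the event that $m_i\ge cn/2$ and $\hat\pi_{i\ell}\ge\delta_0/2$ for all $\ell$. By Hoeffding's inequality and $\log p=o(n)$, all the $\mathcal E_i$ hold with probability tending to one.

Condition on the covariates, on sample $i$ and on $(\hat\pi_{i\ell})_\ell$, and work on $\mathcal E_i$. The vectors $(\xi_{ik\ell})_{k\in\mathcal K_i}$ are independent over $\ell$. Each is exchangeable and sums to $m_i$. Therefore $E\xi_{ik\ell}=1$ and, for $k\ne k'$,
$$\chi_\ell:=\mathrm{Cov}(\xi_{ik\ell},\xi_{ik'\ell})=-\frac{\mathrm{Var}(\xi_{ik\ell})}{m_i-1}\in\Big[-\frac{2}{\delta_0(m_i-1)},\,0\Big].$$
It follows that $E\Pi_k=e^{\iota\omega^Tz_{S_i}}$. For large $n$, it also follows that
$$E[\Pi_k\bar\Pi_{k'}]=\prod_\ell(1+\chi_\ell|u_\ell|^2)\in[0,1].$$
Consequently,
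$$E\Big|\frac1{m_i}\sum_k\Pi_k-e^{\iota\omega^Tz_{S_i}}\Big|^2=E\Big|\frac1{m_i}\sum_k\Pi_k\Big|^2-1\le\frac{e^{4R^2/\delta_0^2}}{m_i}.$$
Minkowski's inequality for the integral over $\omega$ gives $E[(\bar\nu_i-\hat\nu_i)^21_{\mathcal E_i}]\le KB'^2/n\to0$. Hence $\eta_\nu=o_P(1)$.

**(c)** Let $k_0$ be the number of rows of $\Gamma$, and put $J=\lceil\sqrt{\log n}\rceil$ and $\tau=\sqrt J$. Extend the restriction of $F$ to $[-\tau,\tau]^{k_0}$ by reflection. The extension has period $4\tau$ in each coordinate and keeps the bound and Lipschitz constant of $F$.

Let $F_J$ be its Fejér mean of order $J$. The Fejér kernel is a probability density with first absolute moment $O(\tau J^{-1}\log J)$. So $\|F_J\|_\infty\le\|F\|_\infty$, and $|F_J-F|=O(\tau J^{-1}\log J)=o(1)$ on the cube. The argument $\Gamma Z_S+\theta$ leaves the cube with probability $O(\tau^{-2})$. Thus $F_J(\Gamma Z_S+\theta)-\hat\nu\to0$ in $L_2$.

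The function $F_J$ has at most $(2J+1)^{k_0}$ Fourier coefficients, each bounded by $\|F\|_\infty$. Its frequencies have norm $O(J/\tau)$. Since $\|\Gamma\|_{\mathrm{op}}$ is bounded, the approximating imputer has $B=O(J^{k_0})$ and $R^2=O(J)=o(\log n)$. ∎

### A.7. Proof of Theorem 3.3

**Construction.** Choose $\gamma$ points in $(0,1)^d$ at which interpolation by polynomials of degree less than $s$ is uniquely solvable. By continuity, there are disjoint balls around these points with the following property: any selection of one point per ball also permits unique interpolation, with Lagrange polynomials bounded by $K$ on the unit cube.

Fix $a\in(1/(2s),1/d)$. Partition each category into cubic cells of side $h\asymp n^{-a}$, and place a rescaled copy of the balls in each cell. By Chernoff's bound, there is an integer $m\asymp nh^d$ such that, with probability tending to one, every ball contains at least $m+1$ samples and every cell contains at most $Km$. We work on this event.

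In each cell, use the covariates alone to form $m+1$ disjoint panels, each containing one sample per ball. Assign to sample $i$ a set of $m$ panels in its cell that do not contain $i$. For such a panel $G$, let $(\lambda_{ik})_{k\in G}$ be the Lagrange weights for evaluation at $W_i$. They are bounded and sum to one.

Define $f_{iG}$ by (5), treating the panels as donors with patterns $\bigcap_{k\in G}S_k$ and taking $m_0=m\pi^\gamma/2$. Finally, set $f_{ik}=\lambda_{ik}f_{iG}$ for $k\in G$.

**(a)** We have $N\le Km$ and $\|f_{iG}\|_\infty\le K/(m\pi^\gamma)$. Hence $N\phi\le K\pi^{-\gamma}=o(\sqrt n)$ and $v\le K/(m\pi^{2\gamma})\to0$.

Let $\mu(w)=E_{P_w}f_{iG}(Z)$. The weights reproduce the Taylor polynomial of $\mu$ at $W_i$, so
$$\Big|\sum_{k\in G}\Delta_{ik}\Big|=\Big|\mu(W_i)-\sum_{k\in G}\lambda_{ik}\mu(W_k)\Big|\le\frac{K\Lambda_nh^s}{m\pi^\gamma}.$$
Summing over panels gives $r\le K\Lambda_n\pi^{-\gamma}h^s=o(n^{-1/2})$. Each $|\Delta_{ik}|$ obeys the displayed bound with $\min(s,1)$ in place of $s$, so $\rho\le K\Lambda_n\pi^{-\gamma}h^{\min(s,1)}\to0$. Theorem 2.3(ii) applies.

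**(b)** The bounds above give $vN\eta_\delta^2\le K\pi^{-2\gamma}\eta_\delta^2=o_P(1)$. Since the weights sum to one, $\bar\nu_i=\sum_Gf_{iG}(Z_i)$.

Given the covariates and sample $i$, the panels are independent, and each observes a given set $A$ with probability at least $\pi^\gamma$. The Chebyshev argument of A.5 bounds the conditional mean of $(\bar\nu_i-\hat\nu_i)^2$ by $2B^2/m_0\to0$. Hence (4) holds. ∎

### A.8. Proof of Theorem 4.1

**(a)** The construction combines parity secret sharing with the tribes function of Ben-Or and Linial (1985). Since $n\delta^L\to0$, we can choose $J$ with $J\delta^L\to\infty$ and $nJ\delta^{2L}\to0$.

Divide $p=JL$ auxiliary peptides into $J$ blocks of size $L$. Under the law $P$, the target $Y$ is a symmetric sign. Given $Y$, the blocks are independent, and each is uniform on the sign vectors whose product is $Y$. Every peptide is observed independently with probability $\delta$.

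A partially observed block is uniform, whatever its product. Thus $\nu$ is the product of the first fully observed block, and is zero if there is none. It is $(1,\delta^L)$-decomposable, and
$$\Sigma_{UW}=1+(\delta^{-1}-1)(1-\delta^L)^J\to1.$$

Let $I_0$ be the set of samples with $C_i=0$ that share no fully observed block with any other sample. A given sample shares such a block with probability at most $nJ\delta^{2L}\to0$. Hence $|I_0|/n\to1-\delta$ in probability.

Fix the design. For $|t|<1$, define a law $Q_t$ in which $Y$ has mean $t$ and $Y'$ is an independent symmetric sign. Blocks that are fully observed in some sample of $I_0$ have product $Y'$. All other blocks have product $Y$.

No sample fully observes blocks of both kinds, and no sample in $I_0$ observes $Y$. The observed data therefore have the same distribution under $Q_0$ as under $P$.

Under $Q_t$, the observations from $I_0$ have a law that does not depend on $t$. Every other observation is generated from $Y_i$ by a mechanism that does not depend on $t$, so its Fisher information at $t=0$ is at most one. The sample space is finite and $E_{Q_t}[T\mid\mathcal D]=t$. The Cramér–Rao inequality gives
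$$\mathrm{Var}_P(T\mid\mathcal D)=\mathrm{Var}_{Q_0}(T\mid\mathcal D)\ge\frac1{n-|I_0|}=\frac{1+o_P(1)}{n\delta}.$$

**(b)** Let $p=n^3$ and $t=u/\sqrt n$. Under $P_t$, the target $Y$ is a sign with mean $t$, and every $Z_\ell$ equals $Y$. The set $S$ is the full set with probability $\pi$, and is otherwise a uniformly random singleton. The variables $Y$, $S$ and $C$ are independent. Then $\nu=Y$ is the first observed auxiliary value, so it is $(1,\pi)$-decomposable and $\Sigma_{UW}=1-t^2$.

With probability tending to one, the design has three properties:

- the singletons are distinct;
- only $o(\sqrt n)$ samples have the full set $S$;
- $(\delta+o(1))n$ of the singleton samples have $C_i=1$.

Fix such a design, and let $I_0$ be the set of singleton samples with $C_i=0$.

Define a null law $Q$ as follows. Couple two signs $Y$ and $Y'$, with means $0$ and $t$, so that they differ with probability $t/2$. Peptides observed in a sample of $I_0$ equal $Y'$. All other peptides equal $Y$.

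Samples in $I_0$ have the same observed law under $Q$ and $P_t$. For a sample with the full set $S$, the two observed laws are within $t/2$ in total variation, because all its entries equal $Y'$ unless $Y\ne Y'$. Replacing the law of all such samples under $Q$ by their law under $P_t$ changes the rejection probability by at most $o(\sqrt n)\,t/2=o(1)$.

After this replacement the test still has level $\alpha+o(1)$. The null and the alternative now differ only through $(\delta+o(1))n$ independent signs, whose mean is $0$ under the null and $u/\sqrt n$ under the alternative. By the Neyman–Pearson lemma, the most powerful test rejects for large values of their sum. The central limit theorem shows that its power tends to $\Phi(u\sqrt\delta-\Phi^{-1}(1-\alpha))$. Averaging over the design completes the proof. ∎
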